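# A Short Proof of the Derivative Tests for Prox-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed proper function on $\mathbb R^n$ and a proximal subgradient, Rockafellar showed that the modulus of convexity equals the modulus of definiteness of the strict second-order subdifferential. Prox-regularity is not assumed, so the formula can detect it. A short proof is given here in which one minimization with a radial penalty turns a failure of uniform quadratic growth into a real eigenvalue of that subdifferential. Conjugate functions and Lipschitz inverse criteria are not needed, and the required equivalence of growth with variational convexity is proved along the way. The argument also shows that, at a proximal subgradient, the modulus is the infimum of the real eigenvalues. The companion formula by strict second subderivatives, valid at every subgradient, is included.

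**Keywords:** *prox-regularity, variational convexity, modulus of convexity, strict second-order subdifferentials, uniform quadratic growth, eigenvalues.*

## 1 Introduction

The local convexity of a $\mathcal C^2$ function is measured by the lowest eigenvalue of its Hessian. For nonsmooth functions that role belongs to the modulus of convexity, which exceeds $-\infty$ exactly when the function is prox-regular. Rockafellar [11] computed this modulus from generalized second derivatives without presupposing prox-regularity. Our purpose is to obtain his formulas, in full generality, directly from the definitions.

Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ is closed (lower semicontinuous) and proper, and $j(x)=\frac12|x|^2$. Subgradients are those of [12, 8B]. Thus, with $f(x)$ finite, $v$ is a *regular subgradient* at $x$ if $f(z)\ge f(x)+v\cdot(z-x)+o(|z-x|)$. The set $\partial f(x)$ consists of the limits of regular subgradients at points $x^\nu\to x$ with $f(x^\nu)\to f(x)$.

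Fix $\bar v\in\partial f(\bar x)$. By a *localization* we mean a set

$$G=\{(x,v)\in[\mathcal X\times\mathcal V]\cap\operatorname{gph}\partial f \mid f(x)<\alpha\},\tag{1.1}$$

where $\mathcal X\times\mathcal V$ is a neighborhood of $(\bar x,\bar v)$ and $\alpha>f(\bar x)$. It is denoted by $G_\varepsilon$ when $\mathcal X$ and $\mathcal V$ are the open balls of radius $\varepsilon$ around $\bar x$ and $\bar v$, and $\alpha=f(\bar x)+\varepsilon$. We write $(x^\nu,v^\nu)\to_f(\bar x,\bar v)$ when $v^\nu\in\partial f(x^\nu)$ for large $\nu$, $(x^\nu,v^\nu)\to(\bar x,\bar v)$ and $f(x^\nu)\to f(\bar x)$. Because $f$ is closed, this is the same as the sequence eventually lying in each localization.

To $(x,v)\in\operatorname{gph}\partial f$ and $s\in\mathbb R$ we attach the quadratic function

$$q^s_{x,v}(z)=f(x)+v\cdot(z-x)+sj(z-x).$$

The subgradient $\bar v$ is *proximal* if, for some $r\in\mathbb R$ and some closed ball $B$ of positive radius centered at $\bar x$,

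$$f\ge q^{-r}_{\bar x,\bar v}\ \text{ on } B.\tag{1.2}$$

Three properties at $\bar x$ for $\bar v$ will concern us, each at a level $s$ of either sign.

- *Uniform quadratic growth at level $s$* means that some localization (1.1) has
$$f\ge q^s_{x,v}\ \text{ on }\mathcal X\ \text{ for all }(x,v)\in G.\tag{1.3}$$
*Prox-regularity* [8] means that this holds for some $s$.

- *$f$-local $s$-monotonicity* of $\partial f$ means that some localization has
$$(x'-x)\cdot(v'-v)\ge s|x'-x|^2\ \text{ for all }(x,v),(x',v')\in G.\tag{1.4}$$

- *Variational $s$-convexity* [9], [10] means that, for some localization and some closed proper $\widehat f$ with $\widehat f-sj$ convex,
$$\widehat f\le f\text{ on }\mathcal X,\qquad [\mathcal X\times\mathcal V]\cap\operatorname{gph}\partial\widehat f=G,\qquad \widehat f(x)=f(x)\text{ for }(x,v)\in G.\tag{1.5}$$

**Definition 1.1** (modulus of convexity [6], [11]). *The value $\operatorname{cnv}f(\bar x\,|\,\bar v)\in[-\infty,\infty]$ is the supremum of the $s$ for which $f$ is variationally $s$-convex at $\bar x$ for $\bar v$.*

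Here and below, $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. The main result of [11], Theorem 3.6 there, is that

$$\operatorname{cnv}f(\bar x\,|\,\bar v)=\operatorname{def}\partial^2_*f(\bar x\,|\,\bar v)\quad\text{when $\bar v$ is a proximal subgradient.}\tag{1.6}$$

The right side, recalled in Section 3, is the modulus of definiteness of the strict second-order subdifferential.

The only proof of (1.6) known to us is the original one, which has four ingredients. A strict derivative criterion gives a Lipschitz localization of $(\partial f)^{-1}$ [11, Propositions 3.1 and 3.3]. Truncation and convexification transfer this to the gradient of a conjugate function. A local duality theorem then produces variational strong convexity [11, Proposition 3.5]. Underlying these steps is the equivalence theorem of [10] for the three properties above. Related characterizations by Gfrerer [6] and Garrido [5] start from prox-regularity, or from extra regularity or hypomonotonicity hypotheses on the mapping. The subsequent papers [1] and [7] apply results of [11].

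None of the four ingredients is invoked here. Suppose $f$ dips below $q^s_{x,v}$ at a point $y$. We minimize $f-q^s_{x,v}$ plus a penalty that depends only on the distance from $x$ and vanishes out to the distance $|y-x|$. The minimizer $z$ cannot be $x$, since $y$ does better. As the penalty is radial, optimality yields a subgradient at $z$ of the form $v+\lambda(z-x)$ with $\lambda\le s$. In the limit this gives an eigenvalue $\le s$ of $\partial^2_*f(\bar x\,|\,\bar v)$, which is the hard direction of (1.6).

Producing subgradients by perturbed minimization is an old method. Poliquin and Rockafellar [8] used proximal mappings to derive prox-regularity from hypomonotonicity at a proximal subgradient. Drusvyatskiy and Lewis [4, Proposition 3.1] used tilted minimization to derive it from strong metric regularity at a local minimizer. For growth at a single point, Chieu, Hien, Nghia and Tuan [2] gave a criterion by positive-definiteness of the graphical derivative of $\partial f$. The nearest precedent we know for the radial idea is in Drusvyatskiy and Ioffe [3, Section 5], who minimize over balls around a fixed point. What we add is the penalty with a moving center and a flat core, together with the eigenvalue formula it yields.

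Section 2 identifies $\operatorname{cnv}f(\bar x\,|\,\bar v)$ with the supremum of the growth levels and obtains the subderivative test of [11, Theorem 2.2]. Section 3 proves (1.6). Gfrerer's formulas for functions already known to be prox-regular, also discussed in [11], are not treated.

Apart from compactness, we quote only one textbook fact [12, 8.8(c), 8.12]. If $\widehat f$ is closed and proper, $\widehat f-sj$ is convex and $\widehat f(x)$ is finite, then

$$v\in\partial\widehat f(x)\iff \widehat f(z)\ge\widehat f(x)+v\cdot(z-x)+sj(z-x)\ \text{ for all }z.\tag{1.7}$$

Adding two such inequalities shows that the inequality in (1.4) holds throughout $\operatorname{gph}\partial\widehat f$.

## 2 Uniform growth and the test by strict second subderivatives

We begin with a standard kind of estimate for perturbed minimizers, cf. [12, 7.33].

**Lemma 2.1** (localization of minimizers). *Assume (1.2) and let $t<-r$. Let $p^\nu$ be differentiable functions on $\mathbb R^n$ converging uniformly on $B$ to $q^t_{\bar x,\bar v}$. Then $f-p^\nu$ has a minimizer $z^\nu$ over $B$, and*

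$$z^\nu\to\bar x,\qquad f(z^\nu)\to f(\bar x),\qquad \nabla p^\nu(z^\nu)\in\partial f(z^\nu)\ \text{ for large }\nu.$$

**Proof.** Minimizers exist because $f$ is closed and $B$ is compact. Let $\varepsilon^\nu=\max_B|p^\nu-q^t_{\bar x,\bar v}|$. From (1.2) and $(f-p^\nu)(z^\nu)\le(f-p^\nu)(\bar x)\le\varepsilon^\nu$ we have

$$q^{-r}_{\bar x,\bar v}(z^\nu)\ \le\ f(z^\nu)\ \le\ q^t_{\bar x,\bar v}(z^\nu)+2\varepsilon^\nu.$$

The outer terms give $(-r-t)j(z^\nu-\bar x)\le2\varepsilon^\nu$, so $z^\nu\to\bar x$. Both outer terms therefore tend to $f(\bar x)$, and so does $f(z^\nu)$. Once $z^\nu$ is interior to $B$, the inequality $f(z)-f(z^\nu)\ge p^\nu(z)-p^\nu(z^\nu)$ on $B$ makes $\nabla p^\nu(z^\nu)$ a regular subgradient at $z^\nu$. □

The next statement is part of [10, Theorem 1]. We prove it so that nothing rests on that theorem. The envelope $\widehat f$ is Rockafellar's construction from [9] (see also [6, Remark 2.8]). The last step is the familiar Minty argument that solvability of a resolvent inclusion forces maximality.

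**Proposition 2.2** (growth and variational convexity). *For any $\bar v\in\partial f(\bar x)$ and $s\in\mathbb R$, variational $s$-convexity is equivalent to uniform quadratic growth at level $s$. Hence $\operatorname{cnv}f(\bar x\,|\,\bar v)$ is the supremum of the growth levels.*

**Proof.** Under (1.5), the rule (1.7) gives $f\ge\widehat f\ge q^s_{x,v}$ on $\mathcal X$ for $(x,v)\in G$, which is (1.3).

Conversely, assume (1.3) and put $\widehat f=\sup\{q^s_{x,v}\mid(x,v)\in G\}$. Then $\widehat f\le f$ on $\mathcal X$. The function $\widehat f-sj$ is a supremum of affine functions that is finite at $\bar x$, so it is closed, proper and convex. For $(x,v)\in G$ we have $f(x)=q^s_{x,v}(x)\le\widehat f(x)\le f(x)$. Thus $\widehat f(x)=f(x)$, and $G\subset\operatorname{gph}\partial\widehat f$ by (1.7).

To get (1.5) on a smaller neighborhood, it suffices to show that every sequence $(x^\nu,v^\nu)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial\widehat f$ eventually lies in $G$. Since (1.3) implies (1.2) with $r=-s$, Lemma 2.1 applies with $t=s-1$ to

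$$p^\nu(z)=f(\bar x)+v^\nu\cdot(z-x^\nu)+(s-1)j(z-x^\nu).$$

It gives $(z^\nu,w^\nu)\to_f(\bar x,\bar v)$ with $w^\nu=v^\nu+(s-1)(z^\nu-x^\nu)$. Eventually $(z^\nu,w^\nu)\in G\subset\operatorname{gph}\partial\widehat f$, and then

$$s|z^\nu-x^\nu|^2\le(z^\nu-x^\nu)\cdot(w^\nu-v^\nu)=(s-1)|z^\nu-x^\nu|^2.$$

This forces $(x^\nu,v^\nu)=(z^\nu,w^\nu)\in G$. □

Condition (1.3) survives shrinking $\mathcal X\times\mathcal V$ and lowering $\alpha$ toward $f(\bar x)$. The proof therefore supplies (1.5) on arbitrarily small localizations, and Definition 1.1 agrees with its limiting form in [11, (1.12)].

Both tests start from the sequential description of a failure of growth. Negating (1.3) for $G=G_{1/\nu}$ shows that, if uniform quadratic growth fails at level $s$, there are

$$(x^\nu,v^\nu)\to_f(\bar x,\bar v)\ \text{ and }\ y^\nu\to\bar x\ \text{ with }\ f(y^\nu)<q^s_{x^\nu,v^\nu}(y^\nu).\tag{2.1}$$

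Necessarily $y^\nu\ne x^\nu$. The first test, which as in [11] comes down to a change of variables, uses the *strict second subderivative*

$$d^2_*f(\bar x\,|\,\bar v)(\xi)=\liminf_{\substack{\xi'\to\xi,\ \tau\searrow0\\ (x,v)\to_f(\bar x,\bar v)}}\frac{f(x+\tau\xi')-f(x)-\tau v\cdot\xi'}{\frac12\tau^2}.\tag{2.2}$$

**Theorem 2.3** (subderivative formula; Rockafellar [11, Theorem 2.2]). *For every $\bar v\in\partial f(\bar x)$,*

$$\operatorname{cnv}f(\bar x\,|\,\bar v)=\min_{|\xi|=1}d^2_*f(\bar x\,|\,\bar v)(\xi).$$

**Proof.** The lower limit (2.2) is lower semicontinuous in $\xi$, so it attains a minimum $m\in[-\infty,\infty]$ on the unit sphere. If growth holds at level $s$, the quotients in (2.2) are eventually at least $s|\xi'|^2$, so $m\ge s$. If it fails, write $y^\nu=x^\nu+\tau^\nu\xi^\nu$ in (2.1) with $\tau^\nu>0$ and $|\xi^\nu|=1$. The corresponding quotients are less than $s$, and a cluster point of the $\xi^\nu$ shows that $m\le s$. Thus $m$ is the supremum of the growth levels, and Proposition 2.2 applies. □

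## 3 The test by strict second-order subdifferentials

**Definition 3.1** (strict second-order subdifferential [11]). *One has $\psi\in\partial^2_*f(\bar x\,|\,\bar v)(\xi)$ when there are $\tau^\nu\searrow0$, $(\xi^\nu,\psi^\nu)\to(\xi,\psi)$ and pairs $(x^\nu,v^\nu)$ such that*

$$(x^\nu,v^\nu)\to_f(\bar x,\bar v)\quad\text{and}\quad(x^\nu+\tau^\nu\xi^\nu,\ v^\nu+\tau^\nu\psi^\nu)\to_f(\bar x,\bar v).\tag{3.1}$$

Write $H=\partial^2_*f(\bar x\,|\,\bar v)$ from now on. Its *modulus of definiteness* is

$$\operatorname{def}H=\inf\{\psi\cdot\xi\mid\psi\in H(\xi),\ |\xi|=1\}.$$

We call $\lambda\in\mathbb R$ an *eigenvalue* of $H$ if $\lambda\xi\in H(\xi)$ for some unit vector $\xi$, and we denote the set of eigenvalues by $\Lambda$. The graph of $H$ is closed, being the intersection over $\varepsilon>0$ of the closures of the sets $\bigcup_{0<\tau<\varepsilon}\tau^{-1}(G_\varepsilon-G_\varepsilon)$. By compactness of the unit sphere, $\Lambda$ is closed too.

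The following proposition is the heart of the proof. We use the notation $a_+=\max\{a,0\}$.

**Proposition 3.2** (an eigenvalue from the failure of growth). *Assume (1.2), and suppose uniform quadratic growth fails at level $s$. Then for any $c\ge0$ with $s-c<-r$, the mapping $H$ has an eigenvalue in $[s-c,\,s]$.*

**Proof.** Take sequences as in (2.1), let $\rho^\nu=|y^\nu-x^\nu|>0$, and define

$$p^\nu(z)=q^s_{x^\nu,v^\nu}(z)-\frac c2\big(|z-x^\nu|-\rho^\nu\big)_+^2.$$

These functions are differentiable. Since $\rho^\nu\to0$, they converge uniformly on $B$ to $q^{s-c}_{\bar x,\bar v}$. Let $z^\nu$ be the minimizers from Lemma 2.1. The penalty term vanishes at both $x^\nu$ and $y^\nu$, so

$$(f-p^\nu)(y^\nu)<0=(f-p^\nu)(x^\nu).$$

For large $\nu$ we have $y^\nu\in B$, and therefore $z^\nu\ne x^\nu$. Write $z^\nu=x^\nu+\tau^\nu\xi^\nu$ with $|\xi^\nu|=1$ and $0<\tau^\nu\to0$. Differentiation gives

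$$\nabla p^\nu(z^\nu)=v^\nu+\tau^\nu\lambda^\nu\xi^\nu,\qquad\text{where }\ \lambda^\nu=s-c\,(1-\rho^\nu/\tau^\nu)_+\in[s-c,\,s].$$

By the lemma, this vector eventually belongs to $\partial f(z^\nu)$, and $f(z^\nu)\to f(\bar x)$. Hence (3.1) holds with $\psi^\nu=\lambda^\nu\xi^\nu$. Along a subsequence, $(\xi^\nu,\lambda^\nu)\to(\xi,\lambda)$ with $|\xi|=1$ and $\lambda\in[s-c,s]$. Then $\lambda\xi\in H(\xi)$. □

**Theorem 3.3** (Rockafellar's formula [11, Theorem 3.6], with an eigenvalue refinement). *If $\bar v$ is a proximal subgradient of $f$ at $\bar x$, then*

$$\operatorname{cnv}f(\bar x\,|\,\bar v)=\operatorname{def}\partial^2_*f(\bar x\,|\,\bar v)=\inf\Lambda\quad\text{in }[-\infty,\infty].$$

*This value is also the supremum of the levels of $f$-local monotonicity of $\partial f$. When finite, it is itself an eigenvalue.*

**Proof.** Let $\mu$ be the supremum of the monotonicity levels. We verify that

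$$\operatorname{cnv}f(\bar x\,|\,\bar v)\ \le\ \mu\ \le\ \operatorname{def}H\ \le\ \inf\Lambda\ \le\ \operatorname{cnv}f(\bar x\,|\,\bar v),$$

reading both ends as the supremum of the growth levels, by Proposition 2.2.

For the first inequality, (1.3) gives $f(x')\ge q^s_{x,v}(x')$ and $f(x)\ge q^s_{x',v'}(x)$ for any two pairs in $G$, and the sum of these is (1.4). For the second, apply (1.4) to the two pairs in (3.1), divide by $(\tau^\nu)^2$ and pass to the limit to get $\psi\cdot\xi\ge s|\xi|^2$. The third holds because $(\lambda\xi)\cdot\xi=\lambda$ for a unit vector $\xi$. For the fourth, growth fails at every real $s>\operatorname{cnv}f(\bar x\,|\,\bar v)$, so Proposition 3.2 gives $\inf\Lambda\le s$ for every such $s$.

The final assertion follows from the closedness of $\Lambda$. □

**Corollary 3.4** (tests for prox-regularity and its level).

(a) *The function $f$ is prox-regular at $\bar x$ for $\bar v$ if and only if $\bar v$ is a proximal subgradient and $\operatorname{def}H>-\infty$. The second condition can be replaced by $\Lambda$ being bounded from below.*

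(b) *Assume (1.2) and let $s\le-r$. Then $\operatorname{cnv}f(\bar x\,|\,\bar v)>s$ if and only if $s\notin\Lambda$.*

**Proof.** Since (1.3) implies (1.2), part (a) follows from Proposition 2.2 and Theorem 3.3. In (b), the theorem gives $s\notin\Lambda$ if the modulus exceeds $s$, and $s\in\Lambda$ if the modulus equals $s$. If the modulus is less than $s$, every number strictly between the two is an eigenvalue, by Proposition 3.2 with $c=0$. Then $s\in\Lambda$ because $\Lambda$ is closed. □

At a local minimizer one can take $\bar v=0$ and $r=s=0$ in (b). Then $\operatorname{def}H>0$ holds exactly when $0\in H(\xi)$ forces $\xi=0$. This equivalence is stated under prox-regularity in [1, Theorem 2.4], and it is close in spirit to [4, Proposition 3.1].

The proximal inequality entered Proposition 3.2 only through Lemma 2.1, where it allowed a fixed penalty coefficient $c$ to keep the minimizers near $\bar x$. The same $c$ then kept the numbers $\lambda^\nu$ bounded. Without it the theorem fails, as Rockafellar observed. Here is a one-dimensional variant of [11, Counterexample 3.7].

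**Counterexample 3.5** (a regular subgradient is not enough). *For $f(x)=-|x|^{3/2}$ on $\mathbb R$ and $\bar x=\bar v=0$, one has $\operatorname{def}H=\inf\Lambda=\infty$, whereas $\operatorname{cnv}f(0\,|\,0)=-\infty$.*

**Details.** The function is $\mathcal C^1$, but (1.2) fails for every $r$, so there are no growth levels. On $[-\varepsilon,\varepsilon]$ the derivative $f'$ is absolutely continuous, with $f''\le-\frac34\varepsilon^{-1/2}$ away from the origin. Its difference quotients therefore tend to $-\infty$ as both points approach $0$. Hence $H(\xi)=\emptyset$ for $\xi\ne0$. □
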